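# The critical tolerance for ε-solutions of equilibrium problems on noncompact convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a bounded convex subset of a normed space. We study the critical tolerance above which every equilibrium problem on $A$ has an ε-solution, for bifunctions that vanish on the diagonal, are upper semicontinuous in the state, and are convex and 1-Lipschitz in the other variable. The same number governs multivalued quasiequilibrium problems when their constraint is relaxed as well. If $A$ is separable, or the norm comes from an inner product, it is the supremum of the distances that a path in $A$ can eventually keep from each point of $A$. In these two cases it lies between $\chi/3$, respectively $\chi/\sqrt2$, and $\chi$, where $\chi$ is the inner Hausdorff measure of noncompactness of $A$. These constants are sharp. The formula can fail for nonseparable sets: we give sets built on $\aleph_n$ whose critical tolerance is exactly $1+1/(n+2)$. As an application, ε-solvability of all continuous variational inequalities with operator bounded by 1, on one explicit set and for $\varepsilon=1.3$, is independent of ZFC.

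*Keywords:* Quasiequilibrium problems, ε-solutions, minimal displacement, measures of noncompactness, quasivariational inequalities.

## 1. Introduction and preliminaries

The equilibrium problem of Blum and Oettli [2] asks for $\bar x\in A$ such that $f(\bar x,y)\ge0$ for all $y\in A$. An ε-solution only has to satisfy $f(\bar x,y)\ge-\varepsilon$. Hai and Khanh [10] established existence theorems for ε-solutions of multivalued quasiequilibrium problems. They assume that $A$ is compact, or impose a coercivity condition, as one does for exact solutions. In minimization nothing of this kind is needed, since a function bounded below has ε-minimizers on every set. This suggests a question: *if compactness is dropped, how large must ε be, and which property of $A$ determines this number?*

A short argument (Theorem 2.1) reduces the question to finding the supremum $\tau(A)$ of the minimal displacements of continuous self-maps of $A$. Klee [12] used topological rays to construct fixed point free maps on noncompact convex sets. By a theorem of Lin and Sternfeld [14], $\tau(A)>0$ for every noncompact closed convex set in a Banach space. The quantitative theory began with Goebel [9] for Lipschitz maps and was extended to maps controlled by a measure of noncompactness [8,17]; see the survey [5]. It provides general upper bounds, and exact values for particular sets, mostly balls. We know of no earlier formula for $\tau(A)$ valid for general separable convex sets.

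Theorem 2.2 gives such a formula, and shows that Klee's rays account for the whole of $\tau(A)$. Theorem 2.3 compares $\tau(A)$ with the measure of noncompactness, with optimal constants. Theorem 2.4 shows that, in general, $\tau(A)$ is determined neither by the path formula nor by the separable convex sets that embed in $A$. These results are proved in Section 2 and applied to variational inequalities in Section 3. The rest of this section contains the definitions and tools.

Throughout, $X$ is a real normed space and $A\subseteq X$ is nonempty, bounded and convex, but not necessarily closed. Let $Y$ be a linear metric space with invariant metric $d$, and let $C\subsetneq Y$ be closed with nonempty interior. Put
$$W=Y\setminus-\operatorname{int}C,\qquad W^\varepsilon=\{z\in Y\mid d(z,W)\le\varepsilon\}.$$
The latter set is $\mathrm{comp}(-\mathrm{int}C)^\varepsilon_1$ in [10]. We also write $d$ for distances in $X$. Let $B$ be a set, and let $K:A\to2^A$, $T:A\to2^B$ and $F:B\times A\times A\to2^Y$ have nonempty values. We consider the first problem of [10]:

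(QEP) Find $\bar x\in A\cap\operatorname{cl}K(\bar x)$ such that $\forall y\in K(\bar x)$, $\exists t\in T(\bar x)$,
$$F(t,y,\bar x)\cap W\neq\emptyset .$$

**Definition 1.1.** A point $\bar x\in A$ is an *$(r,\varepsilon)$-solution* of (QEP) if $d(\bar x,K(\bar x))\le r$ and $\forall y\in K(\bar x)$, $\exists t\in T(\bar x)$, $F(t,y,\bar x)\cap W^\varepsilon\ne\emptyset$.

If $r=0$, or if $x\in\operatorname{cl}K(x)$ for all $x$ (for instance $K\equiv A$), these are exactly the ε-solutions of type 1 of [10].

A *path* in $A$ is a continuous map $\gamma:[0,\infty)\to A$. We put
$$e_\gamma(x)=\liminf_{\theta\to\infty}\|\gamma(\theta)-x\|,\qquad e(\gamma)=\inf_{x\in A}e_\gamma(x).$$

**Definition 1.2.** The *critical tolerance*, the *escape radius* and the *inner Hausdorff measure of noncompactness* of $A$ are, respectively,
$$\tau(A)=\sup_s\inf_{x\in A}\|s(x)-x\|,\qquad \rho(A)=\sup_\gamma e(\gamma),\qquad \chi(A)=\inf_M\sup_{y\in A}d(y,M).$$
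Here $s$ runs over the continuous maps $A\to A$, $\gamma$ over the paths in $A$, and $M$ over the nonempty finite subsets of $A$.

**Remark 1.1.** The function $e_\gamma$ is 1-Lipschitz. Using finite nets one sees that, for every nonempty compact $L\subseteq A$,
$$\liminf_{\theta\to\infty}d(\gamma(\theta),L)\ge e(\gamma),\qquad \sup_{y\in A}d(y,L)\ge\chi(A).$$

We shall use four classical results. The first follows from a partition of unity, as in [4].

**Theorem 1.1.** *Let $Q$ be a multifunction from a metric space to a normed space, with nonempty convex values and with every $Q^{-1}(y)$ open. Then $Q$ has a continuous selection.*

**Theorem 1.2** (Browder [3]). *Let $L$ be a nonempty finite-dimensional compact convex set and let $p:[0,N]\times L\to L$ be continuous. Then $\{(\theta,x)\mid p(\theta,x)=x\}$ contains a compact connected set meeting both $\{0\}\times L$ and $\{N\}\times L$.*

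**Theorem 1.3** (see [16, Chapter V]). *If $Z'$ is a nonempty proper closed subset of a compact connected metric space $Z$, then each component of $Z'$ meets the boundary of $Z'$ in $Z$.*

**Theorem 1.4** (Knaster–Kuratowski–Mazurkiewicz). *If relatively open sets $G_0,\dots,G_m$ cover an $m$-simplex and each $G_i$ misses the facet opposite the $i$-th vertex, then $\bigcap_iG_i\ne\emptyset$.*

The last statement follows from the usual one by shrinking the cover to a closed cover.

## 2. Main results

We begin by justifying the name of $\tau(A)$. The existence part follows the scheme of [10, Theorem 2.1].

**Theorem 2.1.** *Let $r,\varepsilon\ge0$ and*
$$P(x)=\{y\in A\mid \forall t\in T(x),\ F(t,y,x)\cap W^\varepsilon=\emptyset\}.$$
*Consider the following conditions, required for all $x,y\in A$:*

(i) *$P(x)$ is convex;*

(ii) *$P^{-1}(y)$ is open in $A$;*

(iii) *$K(x)$ is convex, $K^{-1}(y)$ is open in $A$, and $u\mapsto d(u,K(u))$ is lower semicontinuous;*

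(iv) *$y\notin P(x)$ whenever $\|y-x\|\le r$.*

*If $r>\tau(A)$ and* (i)–(iv) *hold, then* (QEP) *has an $(r,\varepsilon)$-solution. If $r<\tau(A)$, then*

(a) *there is a norm-continuous $S:A\to X^*$ with $\|S(x)\|\le1$ and $\inf_{y\in A}\langle S(x),y-x\rangle<-r$ for all $x\in A$;*

(b) *there is a nonempty-valued $K$ satisfying* (iii) *with $d(x,K(x))>r$ for all $x\in A$.*

**Proof.** Let $r>\tau(A)$ and suppose that there is no $(r,\varepsilon)$-solution. The set $E=\{x\in A\mid d(x,K(x))\le r\}$ is closed in $A$. Put $Q(x)=K(x)\cap P(x)$ for $x\in E$, and $Q(x)=K(x)$ otherwise. The values of $Q$ are nonempty and convex, and
$$Q^{-1}(y)=K^{-1}(y)\cap\big[P^{-1}(y)\cup(A\setminus E)\big]$$
is open. Let $s$ be a continuous selection. By (iv) and the definition of $E$, we have $\|s(x)-x\|>r$ for all $x$. This contradicts $r>\tau(A)$.

Now let $r<\tau(A)$, and choose a continuous $s:A\to A$ with $\|s(x)-x\|>r$ for all $x$. For (a), apply Theorem 1.1 to
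$$x\mapsto\{\ell\in X^*\mid\|\ell\|\le1,\ \langle\ell,x-s(x)\rangle>r\},$$
and take $y=s(x)$. For (b), put
$$K(x)=\{y\in A\mid 2\|y-s(x)\|<\|x-s(x)\|-r\}.$$
Since $[x,s(x)]\subseteq A$, we get $d(x,K(x))=(\|x-s(x)\|+r)/2$. This is continuous and exceeds $r$, and the other parts of (iii) are clear. $\square$

**Remark 2.1.** (a) Condition (i) is the relative quasiconvexity of [10]. Conditions (ii) and (iii) are the consequences of the assumptions of [10] on $F$, $T$ and $K$ that this argument needs. For $r=0$, (iv) is the diagonal condition of [10].

(b) Let $f:A\times A\to\mathbb R$ vanish on the diagonal, be upper semicontinuous in $x$, and be convex and 1-Lipschitz in $y$. With $C=\mathbb R_+$, $K\equiv A$ and $F(t,y,x)=\{f(x,y)\}$, conditions (i)–(iv) hold for $r=\varepsilon$. So all such problems have ε-solutions if $\varepsilon>\tau(A)$, and some have none if $\varepsilon<\tau(A)$. At $\varepsilon=\tau(A)$ both cases occur, as $A=[0,1]$ and $A=(0,1)$ show.

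Our first main result computes $\tau(A)$ from the geometry of $A$.

**Theorem 2.2.** *If $A$ is separable, or if $X$ is an inner product space, then*
$$\tau(A)=\rho(A).$$
*In general, $\rho(A)\le\tau(A)\le2\rho(A)$.*

**Proof.** *Step 1: $\rho(A)\le\tau(A)$.* Let $\gamma$ be a path and $r<e(\gamma)$. The sets
$$Q(x)=\{\theta\ge0\mid d(x,\gamma([\theta,\infty)))>r\}$$
are nonempty intervals, and each $Q^{-1}(\theta)$ is open. If $\vartheta$ is a continuous selection, then $s=\gamma\circ\vartheta$ satisfies $\|s(x)-x\|>r$ on $A$.

*Step 2: $\tau(A)\le\rho(A)$ for separable $A$.* Let $s:A\to A$ be continuous with $\|s(x)-x\|\ge r>0$ for all $x$, and let $0<\eta<r/2$. We construct a path with $e(\gamma)\ge r-2\eta$.

Let $a_0,a_1,\dots$ be dense in $A$. Put $L_n=\operatorname{conv}\{a_0,\dots,a_n\}$ and
$$L_{n+\lambda}=(1-\lambda)L_n+\lambda L_{n+1},\qquad 0\le\lambda\le1.$$
The compact convex sets $L_\theta$ increase with $\theta$ and depend continuously on $\theta$ in the Hausdorff metric. For $n\ge1$ set
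$$O_n=\{y\in A\mid d(y,L_n)>r-2\eta\},\qquad H_n=\{y\in s(L_n)\mid d(y,L_n)\ge r-\eta\}.$$
The sets $O_n$ decrease and are open in $A$. Since $A$ is convex, their components are open in $A$ and path connected. As $H_n$ is a compact subset of $O_n$, the family $\mathcal D_n$ of components of $O_n$ that meet $H_n$ is finite.

We claim that for every $N\ge1$ there is a chain $D_1\supseteq\dots\supseteq D_N$ with $D_n\in\mathcal D_n$. Choose a continuous strictly convex function $q:L_N\to[0,\eta]$. For $(\theta,x)\in[0,N]\times L_N$, let $p(\theta,x)$ be the unique minimizer of $y\mapsto\|y-s(x)\|+q(y)$ over $L_\theta$. By Berge's maximum theorem, $p$ is continuous. Let $Z$ be the compact connected set given by Theorem 1.2. If $(\theta,x)\in Z$, then
$$x\in L_\theta,\qquad d(s(x),L_\theta)\ge\|s(x)-x\|-\eta\ge r-\eta. \tag{1}$$

Fix a point $(N,x^*)\in Z$. For $1\le n\le N$, let $Z_n$ be its component in $Z\cap\{\theta\ge n\}$. The latter is a proper closed subset of $Z$ whose boundary lies in $\{\theta=n\}$. By Theorem 1.3, $Z_n$ contains a point $(n,x_n)$. By (1), the connected set $\{s(x)\mid(\theta,x)\in Z_n\}$ lies in $O_n$, and $s(x_n)\in H_n$. Hence the component $D_n$ of $O_n$ containing $s(x^*)$ belongs to $\mathcal D_n$. These components are nested, which proves the claim.

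Since each $\mathcal D_n$ is finite, König's lemma gives an infinite chain $D_1\supseteq D_2\supseteq\cdots$ with $D_n\in\mathcal D_n$. Pick $y_n\in D_n$, and let $\gamma$ run from $y_n$ to $y_{n+1}$ inside $D_n$ during $[n-1,n]$. Then $e_\gamma(a_k)\ge r-2\eta$ for every $k$. By density, $e(\gamma)\ge r-2\eta$.

*Step 3: arbitrary $A$.* Let $s$ and $r$ be as in Step 2. Take a singleton $A_0\subseteq A$ and put $A_{k+1}=\operatorname{conv}(A_k\cup s(A_k))$. The set $A'=\bigcup_kA_k$ is separable, convex and invariant under $s$. Given $r'<r$, Step 2 provides a path $\gamma$ in $A'$ with $e_\gamma\ge r'$ on $A'$.

Let $x\in A$ and $c>e_\gamma(x)$. Choose $\theta_0$ with $\|\gamma(\theta_0)-x\|<c$. Then $r'\le e_\gamma(\gamma(\theta_0))<2c$. Thus $e_\gamma\ge r'/2$ on $A$, and $\tau(A)\le2\rho(A)$ follows.

If $X$ is an inner product space, let $x'$ be the projection of $x$ onto the closure of $A'$ in the completion of $X$. Then $\|y-x\|\ge\|y-x'\|$ for $y\in A'$. So $e_\gamma(x)\ge e_\gamma(x')\ge r'$, and $\tau(A)\le\rho(A)$ follows. $\square$

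Thus, in the two cases of equality, the supremum defining $\tau(A)$ is unchanged if one admits only maps that factor through a half-line.

In the next theorem, the upper bound is the familiar Schauder approximation. The examples after it show that this bound can overestimate the critical tolerance.

**Theorem 2.3.** *One always has $\tau(A)\le\chi(A)$. Moreover,*

(a) *if $A$ is separable, then $\tau(A)\ge\chi(A)/3$;*

(b) *if $X$ is an inner product space, then $\tau(A)\ge\chi(A)/\sqrt2$.*

*The constants $1$, $1/3$ and $1/\sqrt2$ are best possible.*

**Proof.** Let $r>\chi(A)$, and choose a finite $M\subseteq A$ with $d(y,M)<r$ for all $y\in A$. Given a continuous $s:A\to A$, the multifunction $x\mapsto\{y\in\operatorname{conv}M\mid\|y-s(x)\|<r\}$ has a continuous selection on $\operatorname{conv}M$. Brouwer's theorem gives $x$ with $\|s(x)-x\|<r$. Hence $\tau(A)\le\chi(A)$.

(a) Let $0<c<c'<\chi(A)/3$, and let $(a_k)$ be dense in $A$. Choose $y_n\in A$ with
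$$\|y_n-a_k\|>3c'\qquad(k\le n). \tag{2}$$
We claim that, for each $k$, every infinite set of indices has an infinite subset $J$ such that $d(a_k,[y_i,y_j])>c$ for all $i<j$ in $J$.

Since $A$ is bounded, there is a finite set $\Lambda\subseteq[0,1]$ such that $d(a_k,[y_i,y_j])\le c$ implies
$$\|(1-\lambda)y_i+\lambda y_j-a_k\|\le c'\quad\text{for some }\lambda\in\Lambda.$$
Colour each such pair $i<j$ by one such $\lambda$, and give all other pairs one extra colour. Ramsey's theorem yields an infinite subset $J$, with $\min J\ge k$, whose pairs all have the same colour.

Suppose that this colour is $\lambda\in\Lambda$. Write $z_{ij}=(1-\lambda)y_i+\lambda y_j$, and take $h<i<j$ in $J$. If $\lambda\ge1/2$, then $\lambda\|y_i-y_j\|=\|z_{hi}-z_{hj}\|\le2c'$, and so
$$\|y_j-a_k\|\le(1-\lambda)\|y_i-y_j\|+\|z_{ij}-a_k\|\le3c'.$$
If $\lambda<1/2$, then $(1-\lambda)\|y_h-y_i\|=\|z_{hj}-z_{ij}\|\le2c'$, and so
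$$\|y_h-a_k\|\le\lambda\|y_h-y_i\|+\|z_{hi}-a_k\|\le3c'.$$
Both conclusions contradict (2), and the claim follows.

Apply the claim successively for each $k$ and pass to a diagonal subsequence. The polygonal path through this subsequence satisfies $e_\gamma(a_k)\ge c$ for all $k$. Therefore $\tau(A)\ge\rho(A)\ge c$.

(b) Let $0<r<\chi(A)$. By Remark 1.1 there are $y_n\in A$ with $d(y_n,\operatorname{conv}\{y_1,\dots,y_{n-1}\})>r$ for $n\ge2$. Passing to a subsequence, we may assume that $y_n$ converges weakly to a point $w$ of the completion of $X$. By Mazur's theorem, $w$ is in the closed convex hull of the $y_n$. So $u_n=y_n-w$ satisfies $\liminf\|u_n\|\ge r$. After a further extraction, $\langle u_n,u_{n+1}\rangle\to0$. For fixed $x\in A$ we then have, uniformly in $\lambda\in[0,1]$,
$$\|(1-\lambda)y_n+\lambda y_{n+1}-x\|^2=\|w-x\|^2+(1-\lambda)^2\|u_n\|^2+\lambda^2\|u_{n+1}\|^2+o(1).$$
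Hence the polygonal path through the $y_n$ has $e(\gamma)\ge r/\sqrt2$.

Let $\mathbf e_n$ denote the unit coordinate vectors. In the unit ball of $\ell_2$, the path made of quarter circles from $\mathbf e_n$ to $\mathbf e_{n+1}$ shows that $\tau=\chi=1$. The other two constants are attained in Example 2.1 with $p=2$ and in Example 2.2. $\square$

**Example 2.1.** Let $1<p<\infty$ and $A=\{x\in\ell_p\mid x\ge0,\ \sum_nx_n\le1\}$. Clearly $\chi(A)=1$. We show that
$$\tau(A)=2^{1/p-1}.$$
The polygonal path through $\mathbf e_1,\mathbf e_2,\dots$ gives the lower bound.

Suppose that $e(\gamma)>2^{1/p-1}$. For $N\ge0$, apply Remark 1.1 to the points of $A$ supported in $\{1,\dots,N\}$. For large $\theta$, the tail $z=(\gamma_n(\theta))_{n>N}$ satisfies
$$2^{1-p}<\|z\|_p^p\le(\max_nz_n)^{p-1}.$$
So $\gamma_n(\theta)>1/2$ for some $n>N$. The relatively open sets $\{x\in A\mid x_n>1/2\}$ are pairwise disjoint. Taking $N=0$, we see by connectedness that $\gamma$ eventually stays in one of them, say with index $n_0$. Taking $N=n_0$ gives a contradiction. Theorem 2.2 now gives the upper bound.

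**Example 2.2.** In $\ell_\infty$, let $\mathbf 1=(1,1,\dots)$ and $A=\operatorname{conv}\{\mathbf 1,4\mathbf e_1,4\mathbf e_2,\dots\}$. Every point of $A$ is within $3$ of $\mathbf 1$, and for each $x\in A$ we have $\|4\mathbf e_n-x\|\ge3$ for large $n$. Thus $\chi(A)=3$. We show that $\rho(A)\le1$, whence $\tau(A)=1$.

Write $y\in A$ as $\lambda\mathbf 1+4\sum_n\mu_n\mathbf e_n$. The coefficients $\lambda=\lim_ny_n$ and $\mu_n=(y_n-\lambda)/4$ are continuous in $y$. For fixed $N$, so is
$$m=\sum_{n>N}\mu_n=1-\lambda-\sum_{n\le N}\mu_n.$$
The point $x=(\lambda+m)\mathbf 1+4\sum_{n\le N}\mu_n\mathbf e_n$ lies in $L=\operatorname{conv}\{\mathbf 1,4\mathbf e_1,\dots,4\mathbf e_N\}$, and $y-x=4\sum_{n>N}\mu_n\mathbf e_n-m\mathbf 1$. Hence $d(y,L)>1$ implies $4\mu_n>1+m$ for some $n>N$. This inequality forces $\mu_n>m/2$, so for different $n>N$ it defines disjoint relatively open sets.

If $e(\gamma)>1$, then $\gamma$ eventually stays in one of these sets. So for every $N$ there is $n>N$ with $\mu_n(\gamma(\theta))>1/4$ for all large $\theta$. Four such indices contradict $\sum_n\mu_n\le1$.

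We now pass to nonseparable sets. Let $\kappa$ be an infinite regular cardinal, $\Gamma$ a set, and $h:\Gamma\to\kappa$ a map with unbounded range. The basic case is $\Gamma=\kappa$ with $h$ the identity. Put
$$A_h=\Big\{x\in\ell_\infty(\Gamma)\ \Big|\ x\ge0,\quad \sup\{h(g)\mid x(g)\ne0\}<\kappa,\quad\sum_{g\in\Gamma}(x(g)-1)^+\le1\Big\}.$$
This set is convex, its elements satisfy $0\le x\le2$, and it is closed if $\kappa$ is uncountable.

**Theorem 2.4.** *For every infinite regular $\kappa$,*
$$\tau(A_h)=\begin{cases}1+\dfrac1{n+2}&\text{if }\kappa=\aleph_n,\ n=0,1,2,\dots,\\[2mm]1&\text{if }\kappa>\aleph_\omega.\end{cases}$$
*If $\kappa$ is uncountable, then $\rho(A_h)\le1$.*

The proof uses two lemmas. The phenomenon behind them is known: by Mitchell's theorem [15], the cohomological dimension of $\omega_n$ is $n+1$. The complexes in the first lemma are a homotopical version of the tail-acyclic complexes of Bergfalk [1], and the second lemma is a variant of Kuratowski's free set theorem [13]. We prove both in the form needed here. A cover has *order at most $m$* if no point lies in more than $m$ of its members.

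**Lemma 2.1.** *Let $(V_\alpha)_{\alpha<\omega_n}$ be an increasing open cover of a metric space $M$. Then $M$ has an open cover $(U_\alpha)_{\alpha<\omega_n}$ of order at most $n+2$ with $U_\alpha\subseteq V_\alpha$.*

**Proof.** Let $\delta>0$ be an ordinal. A *$\delta$-complex* is a CW complex $\Pi$ whose cells are labelled by ordinals less than $\delta$, so that for each $\alpha<\delta$ the cells with label at least $\alpha$ form a subcomplex $\Pi[\alpha]$. Call it *good* if all these subcomplexes are nonempty and contractible. We first note:

$(*)$ If $\Pi'$ is a $\delta$-complex and $\Pi$ is a good $\delta$-complex, there is a cellular map $f:\Pi'\to\Pi$ with $f(\Pi'[\alpha])\subseteq\Pi[\alpha]$ for all $\alpha<\delta$.

Indeed, define $f$ by induction over skeleta. Send a vertex labelled $\alpha$ to a vertex of $\Pi[\alpha]$. The boundary of a higher cell labelled $\alpha$ has already been mapped into the contractible complex $\Pi[\alpha]$, so $f$ extends cellularly over that cell within $\Pi[\alpha]$.

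Next we show, by induction on $n$, that there is a good $\omega_n$-complex of dimension at most $n+1$. Each $0<\delta<\omega_n$ has a good $\delta$-complex $R_\delta$ of dimension at most $n$. If $\delta=\beta+1$, take a point labelled $\beta$; this is the only case when $n=0$. If $\delta$ is a limit ordinal, its cofinality is $\omega_k$ for some $k<n$, and we relabel a good $\omega_k$-complex by a strictly increasing cofinal map $\omega_k\to\delta$.

We now build an increasing family of good $\delta$-complexes $\Pi_\delta$, $1\le\delta\le\omega_n$, of dimension at most $n+1$, never changing a label. Let $\Pi_1$ be a point. At a limit $\delta$, take the union. Then $\Pi_\delta[\alpha]$ is an increasing union of contractible subcomplexes, so its homotopy groups vanish and it is contractible by Whitehead's theorem.

Given $\Pi_\delta$ with $\delta<\omega_n$, take $f:R_\delta\to\Pi_\delta$ as in $(*)$, and let $\Pi_{\delta+1}$ be its mapping cone. Label the apex by $\delta$, and give each cell $\sigma\times(0,1)$ the label of the cell $\sigma$ of $R_\delta$. Then $\Pi_{\delta+1}[\delta]$ is a point. For $\alpha<\delta$, $\Pi_{\delta+1}[\alpha]$ is the mapping cone of a map $R_\delta[\alpha]\to\Pi_\delta[\alpha]$ between contractible complexes, and so is contractible. Thus $\Pi=\Pi_{\omega_n}$ is as required.

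Finally, let $\Sigma$ be the full simplicial complex on the vertex set $\omega_n$, with each simplex labelled by its least vertex. A locally finite partition of unity subordinate to $(V_\alpha)$ defines a continuous map $\varphi:M\to\Sigma$. Since the cover increases, $x\notin V_\alpha$ implies $\varphi(x)\in\Sigma[\alpha]$. Composing with a map given by $(*)$, we get a continuous $\psi:M\to\Pi$ with
$$\psi^{-1}(\Pi\setminus\Pi[\alpha])\subseteq V_\alpha.$$
The open sets $\Pi\setminus\Pi[\alpha]$ cover $\Pi$. A CW complex of dimension at most $n+1$ is paracompact and has covering dimension at most $n+1$, so this cover has an open refinement of order at most $n+2$; see [6,7]. Assign each member of the refinement to one $\alpha$ for which it misses $\Pi[\alpha]$. Let $U_\alpha$ be the preimage under $\psi$ of the union of the members assigned to $\alpha$. $\square$

**Lemma 2.2.** *Let $\kappa\ge\aleph_n$ be regular, and let $c$ assign a finite subset of $\kappa$ to each nonempty finite subset of $\kappa$. Then there are ordinals*
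$$0=\xi_0<\xi_1<\dots<\xi_{n+1}<\xi_{n+2}=\kappa$$
*such that $\sigma=\{\xi_0,\dots,\xi_{n+1}\}$ satisfies*
$$c(\sigma\setminus\{\xi_i\})\cap[\xi_i,\xi_{i+1})=\emptyset,\qquad i=1,\dots,n+1. \tag{3}$$

**Proof.** For $n=0$, take $\xi_1>0$ above all elements of $c(\{0\})$.

Let $n\ge1$. By regularity, there is a continuous strictly increasing map $j:[0,\omega_{n-1}]\to\kappa$ with $j(0)=0$ such that, for each $\alpha<\omega_{n-1}$,
$$c(\nu)\subseteq[0,j(\alpha+1))\quad\text{for all nonempty finite }\nu\subseteq j([0,\alpha]). \tag{4}$$
Put $\delta=j(\omega_{n-1})$. The intervals $[j(\alpha),j(\alpha+1))$ partition $[0,\delta)$. Let $\pi$ take the value $\alpha$ on the $\alpha$-th interval. For nonempty finite $\nu\subseteq\omega_{n-1}$, set
$$c'(\nu)=\pi\big(c(j(\nu)\cup\{\delta\})\cap[0,\delta)\big).$$
The induction hypothesis for $c'$ gives $0=\zeta_0<\dots<\zeta_n<\zeta_{n+1}=\omega_{n-1}$. Put $\xi_i=j(\zeta_i)$ for $i\le n+1$, so that $\xi_{n+1}=\delta$. For $1\le i\le n$, (3) holds because $\pi$ maps $[\xi_i,\xi_{i+1})$ into $[\zeta_i,\zeta_{i+1})$. For $i=n+1$ it follows from (4). $\square$

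**Proof of Theorem 2.4.** *Lower bound.* Fix $\eta>0$. The sets
$$V_\alpha=\{x\in A_h\mid\sup\{x(g)\mid h(g)\ge\alpha\}<\eta\},\qquad\alpha<\kappa,$$
form an increasing open cover of $A_h$. Take a locally finite partition of unity $(\varphi_\alpha)$ with $\varphi_\alpha=0$ outside $V_\alpha$. If $\kappa=\aleph_n$, Lemma 2.1 lets us require that at most $n+2$ of these functions are positive at each point.

By regularity there are distinct $g_\alpha\in\Gamma$, $\alpha<\kappa$, with $h(g_\alpha)\ge\alpha$. Define
$$s(x)(g_\alpha)=\frac{\varphi_\alpha(x)}{\max_\beta\varphi_\beta(x)}+\varphi_\alpha(x), \tag{5}$$
and let the other coordinates of $s(x)$ vanish. Then $s(x)$ has finite support and $(s(x)(g_\alpha)-1)^+\le\varphi_\alpha(x)$, so $s(x)\in A_h$. The map $s$ is continuous by local finiteness. If $\alpha$ maximizes $\varphi_\alpha(x)$, then $x\in V_\alpha$ and so $x(g_\alpha)<\eta$. Hence
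$$\|s(x)-x\|\ge1+\max_\beta\varphi_\beta(x)-\eta.$$
This gives $\tau(A_h)\ge1$ in all cases, and $\tau(A_h)\ge1+1/(n+2)$ if $\kappa=\aleph_n$.

*Upper bound.* Let $\kappa\ge\aleph_n$ and $b=1/(n+2)$. It suffices to show that no continuous $s:A_h\to A_h$ satisfies $\|s(x)-x\|>1+b$ for all $x$. Suppose that one does. Put $I=\{u\in A_h\mid u\le1\}$ and
$$U_g=\{u\in I\mid s(u)(g)>u(g)+1+b\},\qquad g\in\Gamma.$$
These sets are open in $I$. They cover $I$ because $u-s(u)\le1$ for $u\in I$. The cover has order at most $n+1$, because $\sum_g(s(u)(g)-1)^+\le1$. Since $s(u)\le2$, we also have
$$u\in U_g\ \Longrightarrow\ u(g)<1. \tag{6}$$

For $\xi<\kappa$, let $v_\xi\in I$ be the indicator function of $\{g\mid h(g)<\xi\}$. For nonempty finite $\nu\subseteq\kappa$, put
$$\Delta_\nu=\operatorname{conv}\{v_\xi\mid\xi\in\nu\},\qquad c(\nu)=\{h(g)\mid U_g\cap\Delta_\nu\ne\emptyset\}.$$
The set $c(\nu)$ is finite. Indeed, the compact set $s(\Delta_\nu)$ has a finite $(b/2)$-net in $A_h$, and each point of the net has only finitely many coordinates above $1+b/2$. Moreover, if $h(g)<\min\nu$, then $u(g)=1$ for all $u\in\Delta_\nu$. So (6) gives $c(\nu)\subseteq[\min\nu,\kappa)$.

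Take $\xi_0,\dots,\xi_{n+2}$ and $\sigma$ from Lemma 2.2. By the last inclusion, (3) holds for $i=0$ as well. Consequently, the open sets
$$G_i=\bigcup\{U_g\mid\xi_i\le h(g)<\xi_{i+1}\},\qquad i=0,\dots,n+1,$$
cover $I$, and $G_i$ misses $\Delta_{\sigma\setminus\{\xi_i\}}$. Pull them back to the standard $(n+1)$-simplex by the affine map sending the $i$-th vertex to $v_{\xi_i}$. By Theorem 1.4 they have a common point. This point lies in $n+2$ of the sets $U_g$, which contradicts the bound on the order.

*Escape radius.* Let $\kappa$ be uncountable and let $\gamma$ be a path in $A_h$. There is $\xi<\kappa$ such that $\gamma(\theta)$ is supported in $\{h<\xi\}$ for all rational $\theta$, and hence for all $\theta$. Then $\|\gamma(\theta)-v_\xi\|\le1$ for all $\theta$. $\square$

**Remark 2.2.** Let $\kappa$ be uncountable and regular.

(a) The factor $2$ in Theorem 2.2 is attained by the set $I$ above. The first term of (5) defines a self-map of $I$ with displacement at least $1-\eta$, so $\tau(I)=1$. Every path in $I$ stays within $1/2$ of some $v_\xi/2$, so $\rho(I)=1/2$.

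(b) A separable convex subset of $A_h$ is mapped isometrically by restriction to a suitable countable set of coordinates. These coordinates can be copied into the index set of any other $A_{h'}$ built on an uncountable regular cardinal. So all these sets have the same separable convex subsets up to affine isometry. Yet for $\kappa=\aleph_1,\aleph_2,\aleph_3,\dots$ their critical tolerances are $4/3,\,5/4,\,6/5,\dots$

## 3. Applications

### 3.1. Approximate quasivariational inequalities

Let $Y$ be normed and let $C\ne Y$ be a closed convex cone with nonempty interior. Put
$$a(C)=\sup\{d(z,W)\mid\|z\|\le1\}\in(0,1].$$
Let $B$ be the closed unit ball of $L(X,Y)$, with the norm topology.

**Corollary 3.1.** *Let $T:A\to2^B$ be upper semicontinuous with nonempty compact values, and let $K:A\to2^A$ have nonempty values and satisfy* (iii). *For every $r>\tau(A)$ there is $\bar x\in A$ with $d(\bar x,K(\bar x))\le r$ such that*
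$$\forall y\in K(\bar x),\ \exists t\in T(\bar x),\qquad t(y-\bar x)\in W^{a(C)r}.$$
*If $0\le\varepsilon<a(C)\tau(A)$, there is a continuous single-valued $T:A\to B$ for which the problem with $K\equiv A$ has no ε-solution.*

**Proof.** The function $z\mapsto d(z,W)$ is continuous and positively homogeneous. The set $Y\setminus W^\varepsilon$ is convex, since it consists of the centres of the open balls of radius greater than $\varepsilon$ that lie in $-\operatorname{int}C$. Apply Theorem 2.1 with $F(t,y,x)=\{t(y-x)\}$ and $\varepsilon=a(C)r$. Condition (i) follows from this convexity, and (ii) from the upper semicontinuity and compact values of $T$. Condition (iv) follows from $d(t(y-x),W)\le a(C)\|y-x\|$.

For the converse, choose $0<r<\tau(A)$ and $z\in Y$ with $\|z\|\le1$ and $r\,d(z,W)>\varepsilon$. With $S$ from Theorem 2.1(a), put $T(x)u=-\langle S(x),u\rangle z$. For each $x\in A$ there is then $y\in A$ with $d(T(x)(y-x),W)>\varepsilon$. $\square$

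For instance, let $A$ be the simplex of Example 2.1 in $\ell_2$, and let $C=\mathbb R^m_+$ in Euclidean $\mathbb R^m$. Then $a(C)=1/\sqrt m$. The critical tolerance for these vector variational inequalities is therefore exactly $1/\sqrt{2m}$, whereas the measure of noncompactness gives only the bound $1/\sqrt m$.

### 3.2. Variational inequalities and the continuum

Let $X=\ell_\infty([0,1])$ be the space of all bounded functions on $[0,1]$, with the supremum norm. Consider the closed bounded convex set
$$A=\Big\{x\in X\ \Big|\ x\ge0,\quad x=0\text{ Lebesgue almost everywhere},\quad\sum_{g\in[0,1]}(x(g)-1)^+\le1\Big\}.$$

We use two standard facts, see [11]. Martin's axiom implies that a union of fewer than $2^{\aleph_0}$ null sets is null. For each $n\ge1$, Martin's axiom together with $2^{\aleph_0}=\aleph_n$ is consistent with ZFC, provided ZFC is consistent.

**Corollary 3.2.** *Assume Martin's axiom and $2^{\aleph_0}=\aleph_n$, where $1\le n<\omega$. Then $\tau(A)=1+1/(n+2)$. Consequently, if ZFC is consistent, it neither proves nor refutes the following statement: for every norm-continuous $S:A\to X^*$ with $\sup_x\|S(x)\|\le1$, there is $\bar x\in A$ such that*
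$$\langle S(\bar x),y-\bar x\rangle\ge-1.3,\qquad\forall y\in A.$$

**Proof.** Enumerate the Borel null subsets of $[0,1]$ as $(N_\alpha)_{\alpha<\omega_n}$, and put $h(g)=\min\{\alpha\mid g\in N_\alpha\}$. By Martin's axiom, a subset of $[0,1]$ is null if and only if $h$ is bounded on it by an ordinal less than $\omega_n$. Hence $h$ has unbounded range and $A=A_h$. Theorem 2.4 gives the value of $\tau(A)$. Since $5/4<1.3<4/3$, Theorem 2.1 shows that the statement fails for $n=1$ and holds for $n=2$. $\square$
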